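\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumitem}
\newenvironment{sketch}
  {\par\medskip\noindent\textit{Proof sketch (full proof in appendix).}}
  {\qed\par\medskip}
\newcommand{\cut}[3]{\langle #1\rangle_{#2,\,#3}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Two-Thirds Maximin Shares Under Cardinality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of indivisible goods among agents with additive
valuations, where the goods come in categories and each category has a
threshold, common to all agents, on how many of its goods a bundle may hold.
We prove that whenever a feasible allocation exists, there is one that gives
every agent at least $2/3$ of her \emph{maximin share} (MMS). This holds for any
number of agents and categories. The best previous guarantees in this generality
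tend to $1/2$ as the number of agents grows, while $2/3$ was known for a single
category. We also show that a $(2/3-\varepsilon)$-approximate MMS allocation can
be found in time polynomial in the input size and $1/\varepsilon$. The proof
combines a \emph{push--relabel} style local search with exchanges among bundles
that depend on only two goods.
\end{abstract}

\section{Introduction}

When indivisible items are to be shared, there is often no way of giving every
agent a proportional part of their value. A common substitute is the
\emph{maximin share} (MMS)~\cite{Budish}: the value an agent can secure by
splitting the items into one bundle per agent and taking the worst bundle. Even
this cannot always be given to everyone~\cite{FST,KPW}, so one asks what fraction
of it can be guaranteed.

In applications, the bundles are frequently restricted. Suppose that a city
library distributes a donation among its branches. A branch has only so much
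room for children's books, for records and for periodicals, and spare room of
one kind does not help with the others. Restrictions of this form, with one
limit per category of items, are known as \emph{cardinality constraints}. Biswas
and Barman~\cite{BB} introduced them and obtained a guarantee of $1/3$, which the
work of Li and Vetta~\cite{LV} raised to $11/30$.

Hummel and Hetland~\cite{HH} gave a polynomial-time algorithm with guarantee
$n/(2n-1)$ for $n$ agents, and proved existence for $\sqrt n/(2\sqrt n-1)$. Both
ratios tend to $1/2$. For a single category, they reached $2/3$. They identified
the apparent lack of a common preference order across categories as an obstacle
to better general bounds. The gap is still present in the recent work of
Kinoshita and Igarashi~\cite{KI}, whose guarantees, which also allow lower
quotas, are $2n/(3n-1)$ for one category and $n/(2n-1)$ for several.

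\subsection{Contributions}

We show that a $2/3$-approximate MMS allocation of goods exists for additive
valuations under any cardinality constraints that admit an allocation
(Theorem~\ref{thm:exist}). We also give an algorithm that attains
$2/3-\varepsilon$ in time polynomial in the input size and $1/\varepsilon$
(Theorem~\ref{thm:alg}). To our knowledge, these are the first guarantees for
arbitrary categories that stay bounded away from $1/2$. They improve on the
existence bound of~\cite{HH} for every $n\ge5$ and, for small $\varepsilon$, on
the algorithmic bound for every $n\ge3$.

Our algorithm moves surplus from allocated bundles toward unallocated ones by
swapping items within categories. Such swaps cannot remove the surplus of a
bundle that rests on two valuable items. To handle these bundles, we show that
either they can be regrouped to advantage, or some agent has little to gain from
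breaking them up. For such an agent, a weighting argument shows that her MMS is
smaller than the algorithm assumed.

\subsection{Related Work}

Without constraints, the ratio $2/3$ is due to Kurokawa et al.~\cite{KPW}, and
higher ratios such as $7/9$ are now known~\cite{HZ}. The upper bound of $39/40$
by Feige et al.~\cite{FST} also applies to our setting. For the more general
hereditary set systems, Hummel~\cite{Hummel} proved a guarantee of $1/2$ and an
upper bound of $2/3$. Envy-based fairness under related constraints has been
studied by Biswas and Barman~\cite{BB} and by Cookson and Shah~\cite{CS}. (See
Suksompong~\cite{Suksompong} for a survey.)

Several of our tools have earlier sources. We use the ordered instances of
Hummel and Hetland~\cite{HH}, which extend those of Bouveret and
Lema\^itre~\cite{BL}, and we generalize their single-item reduction to groups of
agents. Treating pairs of valuable items separately is standard in MMS
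approximation~\cite{GMT,Ghodsi}. Our labels and swaps are modeled on the
push--relabel method of Goldberg and Tarjan~\cite{GT}, which Frank and
Mikl\'os~\cite{FM} applied to matroids. Our weightings resemble the dual feasible
functions of bin packing~\cite{FS}, and related weightings have been used for
unconstrained maximin shares~\cite{ABM,Birds}. Lowering an estimate of an agent's
MMS after each failure follows Barman and Krishnamurthy~\cite{BK}.

\section{Preliminaries}

An instance consists of a set $N$ of $n$ agents, a set $M$ of items, an additive
valuation $v_i$ with nonnegative item values for each agent $i$, and a partition
of $M$ into \emph{categories}. Each category $C$ has a \emph{threshold} $k_C$,
and we may take $1\le k_C\le|C|$. A set is \emph{feasible} if it has at most
$k_C$ items from each $C$. An \emph{allocation} is a partition of $M$ into $n$
feasible bundles, one per agent. We assume throughout that an allocation exists,
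i.e., that $|C|\le nk_C$ for all $C$. Any $n$ disjoint feasible sets can then be
extended to an allocation.

\begin{definition}
The \emph{maximin share} of agent $i$ is $\mu_i=\max_A\min_{j}v_i(A_j)$, where
$A$ ranges over all allocations. An allocation $A$ is an
\emph{$\alpha$-approximate MMS allocation} if $v_i(A_i)\ge\alpha\mu_i$ for all
$i$.
\end{definition}

\noindent
The \emph{class} of an item is its category if the threshold is $1$, and
otherwise consists of the item alone. Two items are \emph{compatible} if their
classes differ, which means that they form a feasible set of size two.

\section{Ordered Instances}

An instance is \emph{ordered} if each category has a linear order, from best to
worst, along which every valuation is nonincreasing. The words \emph{better} and
\emph{worse} refer to these orders, and only compare items of the same category.

\begin{theorem}[Hummel and Hetland~\cite{HH}]\label{thm:order}
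From any instance one can compute, in polynomial time, an ordered instance with
the same agents, categories, thresholds and maximin shares. Any allocation of the
ordered instance can be converted in polynomial time to an allocation of the
original instance in which no agent receives less value.
\end{theorem}

\noindent
We call an ordered instance \emph{padded} if each category $C$ has been extended
to exactly $(n+1)k_C$ items. A \emph{row} is a set with exactly $k_C$ items from
each $C$, so the items of a padded instance make up $n+1$ rows. An agent
\emph{accepts} a set if it is worth at least $2/3$ to her. She is \emph{covered}
if there are $n$ disjoint rows that are each worth at least $1$ to her. A
\emph{solution} gives the agents disjoint rows that they accept. Our aim is to
find either a solution or an agent who is not covered.

\section{Reduced Instances}

The following reduction removes several agents at once.

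\begin{lemma}\label{lem:reduce}
In a padded instance, let $s\ge1$ disjoint rows be accepted by $s$ distinct
agents, and mark one item in each of these rows. Suppose that, in each category
$C$, the best $(n-s)k_C$ unmarked items lie outside these rows. Removing the
agents and their rows leaves a padded instance, in which every remaining agent
who was covered is still covered.
\end{lemma}

\begin{proof}
A covered agent has $n-s$ disjoint rows of value at least $1$ with no marked
item. In each category, replace their items, in order, by the best $(n-s)k_C$
unmarked items. No row loses value. \qed
\end{proof}

\noindent
If an agent accepts a single item, Lemma~\ref{lem:reduce} applies to the row
formed by that item and the worst other items. From now on we assume that every
item is worth less than $2/3$ to every agent.

\section{Configurations}\label{sec:config}

The local search maintains the following structure.

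\begin{definition}
A \emph{configuration} partitions the items of a padded instance into $u\ge1$
\emph{upper rows}, a \emph{reserve row} $F$, and $n-u$ \emph{lower rows}. Some
rows are \emph{held} by distinct agents, who accept them. Held rows have
\emph{labels} in $\{1,\dots,n\}$, and the other rows have label $0$.

The upper rows form one \emph{part}, and the remaining rows form the other. The
\emph{level} $\lambda(x)$ of an item $x$ is the least label of a row in its part
that contains an item worse than $x$, or $\infty$ if there is none. An item of a
lower row is \emph{high} if it is better than some upper item. We require:
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=*]
\item In each category, all upper items are better than all items of $F$.
\item All lower rows are held, $F$ is not held, and at least one upper row is
  \emph{vacant}, i.e., not held.
\item A lower row has at most two high items. If it has two, its holder accepts
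  these two on their own.
\item A held row with label $\ell$ has at most one item of level at most
  $\ell-2$.
\end{enumerate}
\end{definition}

\noindent
In the \emph{initial} configuration, $F$ has the worst items of each category,
and the other $n$ rows are upper and vacant.

An item is \emph{active} if its level is less than the label of its row. A
\emph{pair} is a lower row with exactly two active items, which are each other's
\emph{partners}. We write it as $\{g,y\}$, listing only these items, and a
\emph{front pair} is a pair with label $1$. An agent \emph{approves} a pair if
she accepts its two active items on their own. The inactive items of a pair
approved by its holder are \emph{idle}. We write $g+F$ for the row obtained from
$F$ by putting $g$ in place of the worst item of its category.

The next notions are relative to an agent $i$.
\begin{itemize}
\item An item is \emph{large} if it is worth at least $1/3$. A \emph{large pair}
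  is a front pair whose active items are both large. These items are the
  \emph{heads} of $i$.
\item Let $g$ be an active item of a front pair. An upper item $x$ is a
  \emph{completion} of $g$ if it is compatible with $g$ and $i$ accepts
  $\{g,x\}$. The row $F$ is a completion of $g$ if $i$ accepts $g+F$. The item
  $g$ is \emph{strong} if it is completed by $F$, or by upper items from two
  different classes.
\item An \emph{auxiliary pair} is an approved front pair $\{g,y\}$, not large,
  such that $g$ is strong and $i$ accepts $y$ together with some compatible head.
  A pair is \emph{useful} if it is large or auxiliary.
\end{itemize}

Let the \emph{rank} of an item be its position in its category, counted from the
worst end. The \emph{potential} of a configuration is the following vector,
compared lexicographically:
\begin{enumerate}
\item the number of lower rows;
\item the total rank of the upper items;
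\item the total rank of $F$;
\item the number of held upper rows;
\item the sum of the labels;
\item minus the sum, over all items, of rank times the label of the item's row;
\item the number of pairs that are useful to their holders;
\item the number of pairs approved by their holders.
\end{enumerate}
To \emph{make progress} is to find a solution, a reduction as in
Lemma~\ref{lem:reduce}, or a configuration with larger potential.

By (C2), some agent holds no row. Let $R$ be the smallest set of agents that
contains her and the holder of every pair useful to a member of $R$. The pairs
useful to members of $R$ form the \emph{pool}.

\begin{lemma}\label{lem:settle}
Given a configuration, in polynomial time we can either make progress or verify
that it is \emph{settled}, meaning that the following hold for all $i\in R$.
\begin{enumerate}[label=\textup{(P\arabic*)},leftmargin=*]
\item Every held row has at least two active items. Every lower row with two high
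  items is a front pair, called a \emph{high pair}. If there is a lower row,
  there is a high pair.
\item Every pair in the pool is useful to its holder. The pool can be assigned
  bijectively to $R\setminus\{i\}$ so that this remains true.
\item Every pair approved by $i$ is approved by its holder.
\item Agent $i$ accepts no vacant row and no two compatible upper items.
\item Let $x$ be an active item of a row $E$, and let $f$ be a worse item in a
  row of the same part with label $\lambda(x)$. Then $i$ does not accept $E-x+f$.
  If $E$ is a lower row, this remains true when other items of $E$ are exchanged
  for better idle items of other rows with the same label as $E$.
\item If $g$ is an active item of a high pair, then $i$ does not accept $g+F$.
\item If $\{g,y\}$ is a front pair and $z$ is an upper item worse than $y$, then
  $i$ does not accept $\{g,z\}$.
\end{enumerate}
\end{lemma}

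\begin{sketch}
Each failure suggests a local change, such as raising a label or making a swap
and handing the row to $i$. Each of these changes makes progress.
\end{sketch}

\noindent
We also need two changes that involve many rows.

\begin{lemma}\label{lem:regroup}
In a settled configuration, let $\mathcal Q$ be a set of $q$ front pairs and $A$
the set of their active items. Assign the other lower rows to distinct agents,
each to its holder or, if it is a pair, to an agent who approves it. We can make
progress if the remaining agents can be served in one of two ways.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $q-1$ agents receive disjoint feasible two-item subsets of $A$ that they
  accept. Two more agents receive one each of the last two items, and have
  completions for them that are not two upper items of the same class.
\item One item of $A$ is replaced by a worse upper item, after which $q$ agents
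  receive disjoint feasible two-item subsets that they accept.
\end{enumerate}
\end{lemma}

\begin{sketch}
In (a) we gain a lower row, and in (b) an upper item improves.
\end{sketch}

\section{MMS Results under Cardinality Constraints}\label{sec:results}

Fix a settled configuration. We are in the \emph{strong case} if some agent of
$R$ has a strong item in a pair that is useful to her, and otherwise in the
\emph{weak case}.

\begin{definition}\label{def:good}
Let $h$ be a head of an agent $i\in R$. In the strong case, $h$ is \emph{good} if
it has a completion. In the weak case, $h$ is \emph{good} if it has an upper
completion $x$, and there is a front pair $\{g,y\}$ such that $g$ is in the class
of $x$, $g$ has an upper completion, $y$ is compatible with $h$, and $i$ accepts
$\{h,y\}$.
\end{definition}

\noindent
The longer condition gives $h$ a second way of being used when another agent
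needs the class of $x$: the agent takes $\{h,y\}$, and $g$ moves to the upper
part. The next two lemmas identify agents who are not covered.

\begin{lemma}\label{lem:nopair}
An agent of $R$ who has no large pair is not covered.
\end{lemma}

\begin{lemma}\label{lem:fewgood}
Let $i\in R$ have a large pair. Suppose that she has at most one good head, or
that there is a class $K$ such that each of her large pairs has a head in $K$
that is not good. Then $i$ is not covered.
\end{lemma}

\begin{sketch}
For both lemmas, we choose item weights and a number $W$ such that each of the
$n$ rows covering the agent weighs at least $W$. The weights discount the idle
items, and cut down the value of valuable items. Properties (P1)--(P7) then show
that all the items together weigh less than $nW$.
\end{sketch}

\begin{lemma}\label{lem:walk}
If no agent of $R$ meets the hypothesis of Lemma~\ref{lem:nopair} or
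Lemma~\ref{lem:fewgood}, we can make progress in polynomial time.
\end{lemma}

\begin{sketch}
One agent takes an item from the pool. The holder who lost it takes an item from
another pair, and so on. This sequence can be steered so that the last holder is
left with a good head, after which Lemma~\ref{lem:regroup} can be applied.
\end{sketch}

\noindent
These lemmas give the following procedure.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 1.} \textbf{Input:} A padded instance.\\
\textbf{Output:} A solution, or an agent who is not covered.
\begin{enumerate}[topsep=3pt]
\item Apply Lemma~\ref{lem:reduce} as long as some agent accepts a single item.
\item If agents remain, form the initial configuration.
\item Make progress by Lemma~\ref{lem:settle} until the configuration is settled.
\item If an agent of $R$ meets the hypothesis of Lemma~\ref{lem:nopair}
  or~\ref{lem:fewgood}, report her.
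\item Otherwise make progress by Lemma~\ref{lem:walk} and go to step 3.
\end{enumerate}
After a reduction, restart on the smaller instance. When a solution is found or
no agents remain, return all the assigned rows.}}
\end{center}

\begin{lemma}\label{lem:correct}
Algorithm 1 runs in polynomial time. It returns a solution or reports an agent
who is not covered in its input.
\end{lemma}

\begin{proof}
There are at most $n$ reductions. Between them the potential increases strictly,
and it consists of eight polynomially bounded integers. The tests in step 4 take
polynomial time. A reported agent is not covered in the current instance, and
hence, by Lemma~\ref{lem:reduce}, not in the input. \qed
\end{proof}

\begin{theorem}\label{thm:exist}
For goods with additive valuations, under cardinality constraints with
$|C|\le nk_C$ for every category $C$, a $2/3$-approximate MMS allocation exists.
\end{theorem}

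\begin{proof}
Order the instance by Theorem~\ref{thm:order}, and pad it with worthless dummy
items. If $\mu_i>0$, divide $v_i$ by $\mu_i$. If $\mu_i=0$, let $i$ value every
item at $1$ instead. The bundles of an allocation can be extended to disjoint
rows with dummies, so every agent is covered. By Lemma~\ref{lem:correct}, there
is a solution. Delete its dummies, extend it to an allocation, and convert it by
Theorem~\ref{thm:order}. \qed
\end{proof}

\begin{theorem}\label{thm:alg}
Under the assumptions of Theorem~\ref{thm:exist}, with rational values, a
$(2/3-\varepsilon)$-approximate MMS allocation can be found in time polynomial in
the input size and $1/\varepsilon$, for any $\varepsilon\in(0,2/3)$. With integer
values, a $2/3$-approximate MMS allocation can be found in pseudo-polynomial
time.
\end{theorem}

\begin{proof}
We have $\mu_i=0$ exactly when $i$ has fewer than $n$ items of positive value,
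and we treat these agents as before. For the others, divide $v_i$ by a target
$t_i$, initially $v_i(M)$, and run Algorithm 1. If it reports $i$, then
$t_i>\mu_i$. Multiply $t_i$ by $1-\varepsilon$ and start again. Thus
$t_i\ge(1-\varepsilon)\mu_i$ at all times. A positive $\mu_i$ is at least the
smallest positive item value of $i$, so the number of restarts is polynomial in
the input size and $1/\varepsilon$. The final run gives each agent at least
$\frac23(1-\varepsilon)\mu_i$. With integer values, subtracting $1$ from $t_i$
instead maintains $t_i\ge\mu_i$. \qed
\end{proof}

\section{Discussion}

The guarantee of $2/3$ for one category extends to any number of categories. We
do not know whether it is tight, nor whether the exact ratio $2/3$ can be
attained in polynomial time. Our bound on the running time has a high degree,
which we have not tried to reduce. The proof does not cover chores, and since it
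pads categories with dummy items, it does not cover lower quotas either. It would
be interesting to see whether the method can be adapted to these settings.

\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Omitted Proofs for Section~\ref{sec:config}}

We use the following conventions. If a change serves all the agents, it gives a
solution. Otherwise, when it increases one of entries 1--3 of the potential, we
vacate all upper rows. When it increases one of entries 1--4, we give every held
row label $1$, so that (C4) holds. To \emph{sort} a set with $(u+1)k_C$ items
from each category is to make the worst $k_C$ the reserve and the rest upper. No
change makes the worst upper item of a category worse, so an item that stays in a
lower row never becomes high.

\begin{proof}[of Lemma~\ref{lem:settle}]
We test the properties in order, and make progress at the first failure.

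\step{(P1).}
Suppose that a part has no row with some label $\ell\ge1$, but has rows with
larger labels. By (C4), each of these rows has at most one item that is better
than an item in a row of that part with label below $\ell$. In the upper part, we
turn these rows into lower rows, which increases entry 1. In the other part, we
mark that item, or an arbitrary one if there is none. The unmarked items of these
rows are then worse than all items of their categories outside them, so
Lemma~\ref{lem:reduce} applies.

We may thus assume that there are no such gaps, so all labels are below $n$. If a
held row has at most one active item, raise its label. This preserves (C4), as no
level decreases, and it increases entry 5.

High items have level $0$, so a row with two of them has label $1$. If it has a
third active item, that item is not high. Swap it with a worse item of $F$. The
holder still accepts the row by (C3), and entry 3 increases. Finally, if there
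are lower rows but none with two high items, Lemma~\ref{lem:reduce} applies to
all the lower rows, with every high item marked.

\step{(P2) and (P3).}
Grow $R$ by breadth-first search. If we reach a pair that is not useful to its
holder, let each agent on the path to it take the next pair. This increases entry
7. Otherwise, shifting along the path to any $i\in R$ leaves $i$ without a row,
and changes neither the potential nor the idle items. This gives (P2), and in the
rest of the proof we may assume that $i$ holds no row. If (P3) fails, give the
pair to $i$. Entry 7 does not decrease, and entry 8 increases.

\step{(P4).}
An accepted vacant row can be given to $i$, which increases entry 4. Two accepted
compatible upper items can be extended to a row with the worst other upper items.
We give it to $i$ as a lower row. Only these two items can be high, and entry 1
increases.

\step{(P5).}
For each $E$, $x$ and $f$, the most valuable permitted row can be found greedily.
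Suppose that $i$ accepts it. Make the exchanges, swap $x$ and $f$, and give the
row to $i$. All other holders still accept their rows, since they lose only idle
items or receive $x$ in place of $f$. If $E$ had two high items, then $x$ is one
of them by (P1). So if $E$ is a lower row, it now has at most one high item.

If $f\in F$, sort the upper items together with $F-f+x$. Either entry 2
increases, or it is unchanged and entry 3 increases.

Otherwise, $x$ is not high, and entry 6 increases. It remains to check (C4). The
exchanges involve inactive items of rows with equal labels, and change no level.
The swap raises the label attached to $f$ and lowers the label attached to $x$ to
$\lambda(x)$. Every item better than $x$ is also better than $f$, so no level
decreases. Hence $x$ is inactive in its new row, and the level of $f$ is at least
the old level of $x$. Thus (C4) holds.

\step{(P6) and (P7).}
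If (P6) fails, give $i$ the row $g+F$ in place of the high pair. Sort the upper
items together with the rest of that pair's row and the item displaced from $F$.
The new row has at most one high item, and the partner of $g$ makes entry 2
increase. If (P7) fails, swap $y$ and $z$ and give the row to $i$. Only $g$ and
$z$ can be high in it, and entry 2 increases. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:regroup}]
The other lower rows still satisfy (C3), by (P1). Note that the inactive items of
a front pair are worse than all items of $F$ in their categories.

In case (a), let $T$ be the row formed by the upper items used as completions and
the worst other upper items. An agent with item $g$ and upper completion $x$
receives $\{g,x\}$, and an agent with completion $F$ receives $g+F$. If both use
$F$, the second receives $g+T$ instead, which is defined in the same way and is
worth at least as much. We now have $q+1$ disjoint feasible sets within the $q+2$
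rows of $\mathcal Q$, $T$ and $F$. Extend them to $q+1$ lower rows, and let the
leftover row be the reserve. Apart from $A$ and the upper completions, every item
involved is worse than all remaining upper items of its category. So (C1) and
(C3) hold, and entry 1 increases.

In case (b), the replaced item takes the place of the worse upper item. Extend
the $q$ sets to lower rows with the inactive items of $\mathcal Q$. Again (C1)
and (C3) hold, and entry 2 increases. \qed
\end{proof}

\section{Omitted Proofs for Section~\ref{sec:results}}

\subsection{Columns and Weights}

For Lemmas~\ref{lem:nopair} and~\ref{lem:fewgood}, fix $i\in R$, write $v=v_i$,
and suppose for a contradiction that $i$ is covered. Her $n$ \emph{covering rows}
and the leftover row partition the items, and so do the rows of the
configuration. The items of a category $C$ are the edges of a $k_C$-regular
bipartite multigraph between these two partitions. By K\"onig's
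theorem~\cite{Konig}, such a graph splits into perfect matchings, which we call
\emph{columns}. Each row $E$ of either partition has exactly one item $E_c$ in
each column $c$. Every class lies within a column, so items in different columns
are compatible.

Let $P=\{g,y\}$ be a front pair. Its inactive items are worth at most the items
of $F$ in their columns. Comparing column by column, we get
\begin{equation}\label{eq:PF}
v(P)+v(F)<\tfrac43\qquad\text{if neither $g+F$ nor $y+F$ is accepted.}
\end{equation}
Here $v(P)$ is the value of the whole row. By (P6), this applies to every high
pair.

\begin{lemma}\label{lem:plain}
Some row with two large items is worth more than $1$. This remains true if we
exclude any one front pair $P$ with $v(P)+v(F)<4/3$.
\end{lemma}

\begin{proof}
Suppose not. A held row with at most one large item has an active item worth less
than $1/3$, so by (P5) the row is worth less than $1$. Vacant rows are worth less
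than $2/3$. If there are no lower rows, the upper items are thus worth less than
$n$. This is impossible, as they are the best $nk_C$ items of each category.
Otherwise, take $P$ to be the excluded pair, or a high pair if none is excluded.
Then $P$, $F$ and one vacant row are together worth less than $2$, and
$v(M)<n$. \qed
\end{proof}

\noindent
Each of the two proofs chooses a label $L\ge1$ and a \emph{baseline} $\phi_c$ for
each column $c$. The baseline is either $0$ or the value of an idle item in
column $c$ of a row with label $L$. Put
\[
\Phi=\sum_c\phi_c,\qquad \tau=\tfrac23-\Phi,\qquad \sigma=1-\Phi=\tau+\tfrac13,
\]
and define the additive function $r$ by $r(x)=\max\{0,v(x)-\phi_c\}$ for $x$ in
column $c$. Every row $E$ has $v(E)\le r(E)+\Phi$, so the covering rows have
$r\ge\sigma$. Equality holds for upper rows, for $F$ and for lower rows with
label below $L$, because idle items are inactive. In particular, vacant rows have
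$r<\tau$.

Let $E$ be a held upper row or a lower row with label at most $L$. Let $x=E_c$ be
active, and let $f$ be as in (P5). Then $v(f)\ge\phi_c$. In each other column,
$E$ either meets the baseline or can exchange its item for an idle one that does.
So (P5) gives
\begin{equation}\label{eq:push}
r(E)-r(x)+\bigl(v(f)-\phi_c\bigr)<\tau,\qquad\text{and hence}\qquad
r(E)-r(x)<\tau .
\end{equation}

Write $\cut{t}{q}{s}=\min\{t,\max\{q,t-s\}\}$ for the result of lowering $t$ by
$s$, but not below the floor $q$. This is nondecreasing in $t$.

\begin{lemma}\label{lem:weights}
Fix a column $c$. Each of the following additive weightings has $w(M)\ge nW$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $s\ge0$, $W=\sigma-s$ and $0<q\le W/2$. Put $w=\cut{r}{q}{s}$ in column
  $c$, and $w=\cut{r}{W-q}{s}$ elsewhere.
\item Let $p\ge1/3$, $0\le\delta\le e$ and $W=\sigma-2e\ge2p$. Put
  \[
  w=\begin{cases}
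  \min\{\cut{r}{p}{e},\ \cut{r}{W-p}{2e},\ \cut{r}{W-2p}{\delta}\}
    &\text{in column }c,\\
  \min\{\cut{r}{p}{e},\ \cut{r}{W-p}{2e-\delta}\}&\text{elsewhere.}
  \end{cases}
  \]
\end{enumerate}
\end{lemma}

\begin{proof}
We show that each covering row weighs at least $W$. In (i), if two of its items
are lowered, their floors sum to at least $W$. Otherwise the row loses at most
$s$.

In (ii), call a lowered item \emph{medium}, \emph{heavy} or \emph{light}
according to whether the first, second or third term attains the minimum. At most
one item is light. The floors sum to at least $W$ if the row has a heavy item and
another heavy or medium item, or three medium items, or two medium items and a
light one. Otherwise its lowered items are a single heavy item, or a light item
and a heavy item outside $c$, or at most two items that each lose at most $e$. In
these cases the row loses at most $2e$. \qed
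\end{proof}

\subsection{Proof for Lemma~\ref{lem:nopair}}

\begin{proof}
By Lemma~\ref{lem:plain}, some row has two large items, and by (P4) and (C1) it
is a lower row. If both had level $0$, the row would have label $1$, and by (P5)
no third active item. It would then be a large pair. So one of them is worse than
all items of $F$ in its category, and these are large too. By (P4), the category
has threshold $1$, so it is a single column $c$. Put
\[
t=\tfrac23-v(F_c),\qquad s=\tfrac13-t\ge0 .
\]
By (P4), every upper item outside $c$ is worth less than $t$, and
$v(F)-v(F_c)<t$.

Let $\ell$ be the least label of a lower row whose item in column $c$ is worth
less than $s$, or $\ell=n$ if there is none. Take $L=\ell+1$ and $\phi_c=0$. In
each other column, let the baseline be the largest value of an idle item in a row
with label $L$, or $0$ if there is none. Then $r(F)-r(F_c)<t-\Phi$, so $\Phi<t$.
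Use Lemma~\ref{lem:weights}(i) with $q=1/3$ and $W=\sigma-s=\tau+t>2/3$. We claim
that every held row $E$ has $w(E)\le W$.

Suppose first that $E$ is an upper row or has label at most $L$. If it has an
active item outside $c$ worth less than $t$, then $r(E)<\tau+t=W$
by~\eqref{eq:push}. This covers all upper rows. Otherwise, all its active items
outside $c$ are high. If there were two, then (P6) would fail, since either of
them is accepted together with $F_c$. So $E$ is a pair $\{g,y\}$ with $y=E_c$ and
$v(g)\ge t$. By (P5), $y$ is not better than $F_c$, and so $w(y)\le1/3$. There
are three possibilities.
\begin{itemize}
\item The label is at most $\ell$. The item $f$ in~\eqref{eq:push} for $x=y$ is
  then worth at least $s$, so $w(E)<\tau-s+1/3=W$.
\item The label is $L$ and $i$ approves $E$. By (P3), the inactive items have
  $r=0$. By~\eqref{eq:push}, $r(g)<\tau$, so $w(g)\le W-1/3$.
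\item The label is $L$ and $i$ does not approve $E$. Then
  $r(E)<2/3+r(F)-r(F_c)<2/3+t-\Phi=W$.
\end{itemize}

Now let $E$ be a lower row with label above $L$. By (C4), all its items but one
have level above $\ell$. Among these, the item in column $c$ is worth less than
$s$, and the others are worth at most the items of $F$ in their columns. Together
they have $r<s+t-\Phi=1/3-\Phi$. The remaining item weighs at most
$\max\{W-1/3,\,2/3-s\}$, so $w(E)\le W$. This proves the claim.

Finally, $F$ and each vacant row lose $s$ in column $c$. So vacant rows weigh
less than $\tau-s$. For a high pair $P$, which has label $1<L$,
inequality~\eqref{eq:PF} gives $w(P)+w(F)<2\tau-s$. Thus $P$, $F$ and one vacant
row weigh less than $3\tau-2s\le2W$, and each of the other $n-2$ rows weighs at
most $W$. This contradicts Lemma~\ref{lem:weights}. \qed
\end{proof}

\subsection{Proof for Lemma~\ref{lem:fewgood}}

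\begin{proof}
We begin with some observations, and then treat two cases.

\step{Large items.}
No item of $F$ is large. For suppose that $f\in F$ is large. By (P4), its
category has threshold $1$ and contains all large upper items. Take a large pair
$\{g,y\}$. If one of its heads is in this category, replacing that head by $f$
contradicts (P5). Otherwise both heads are high, and $g+F$ contradicts (P6).

Large items in lower rows therefore have level $0$. By (P4), (C4) and (P5), every
row with two large items is a large pair.

\step{The baseline.}
Take $L=1$, and let $\phi_c$ be the largest value of an idle item in column $c$
of a front pair, or $0$ if there is none. By (P3), the inactive items of front
pairs approved by $i$ have $r=0$. By~\eqref{eq:push}, both active items of any
front pair have $r<\tau$. We will use three further facts.
\begin{enumerate}[label=(\Alph*)]
\item If an active item $g$ of a front pair lies in column $c$ and $g+F$ is not
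  accepted, then $r(g)+r(F)-r(F_c)<\tau$. This is because $g+F$ is worth at least
  $v(g)+v(F)-v(F_c)$.
\item If $\{g,y\}$ is a large pair with $y$ in column $c$, then
  $r(g)+r(F_c)<\tau$. This is~\eqref{eq:push} with $x=y$ and $f=F_c$.
\item Let $h$ be a head in column $c$ with an upper completion $x$ outside $c$,
  and let $z$ be an upper item in $c$. Then $\{g,z\}$ is not accepted for any
  large pair $\{g,y\}$ with $y$ in $c$. Otherwise, $z$ would be better than $y$
  by (P7), and hence large. Applying (P7) to the pair of $h$ would show that $z$
  is better than $h$. But then $\{z,x\}$ contradicts (P4).
\end{enumerate}

\step{What has to be checked.}
In each case we choose a head $h$ that is not good, and write $a=r(h)$ and $c$
for its column. The head $h$ is not strong: in the strong case it has no
completion, and in the weak case no head is strong. In particular, (A) gives
\begin{equation}\label{eq:F}
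r(F)-r(F_c)<\tau-a .
\end{equation}

Call a row \emph{spread} if it is a held upper row, or a lower row with label $1$
and at least three active items. By (P1), a spread row $E$ has two active items
that are each worth at most some upper item in their own column. If either is
worth less than $2/3-a$, then~\eqref{eq:push} gives
\begin{equation}\label{eq:easy}
r(E)<\tau+\tfrac23-a .
\end{equation}
If neither is, one of the two lies in column $c$, since $h$ is not strong. In
that event, there are upper items $z$ in $c$ and $x$ outside $c$, both worth at
least $2/3-a$, such that
\begin{equation}\label{eq:hard}
r(E)-r(E_c)<\tau\qquad\text{and}\qquad r(E)<\tau+\min\{v(z),v(x)\}.
\end{equation}
Note that $x$ is then a completion of $h$.

It suffices to find a weighting from Lemma~\ref{lem:weights} such that
\begin{enumerate}[label=(W\arabic*),leftmargin=*]
\item $w(F)\le W-2/3$;
\item $w(g)+w(y)\le W$ for every front pair $\{g,y\}$ approved by $i$;
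\item $w(E)\le W$ for every spread row $E$.
\end{enumerate}
Indeed, any other held row has label at least $2$ or is a front pair that $i$
does not approve. Apart from one or two items of total value below $2/3$, its
items are worth at most those of $F$ in their columns. So it weighs at most
$2/3+w(F)\le W$. Each vacant row weighs less than $2/3\le W$, and one vacant row
together with $F$ weighs less than $W$. Hence $w(M)<nW$, a contradiction. The
same count works if one pair violates (W2), provided that this pair, $F$ and one
vacant row together weigh less than $2W$.

Let $G$ be the largest value of $r$ on a head.

\step{Case 1: There is a class $K$ as in the lemma, and all heads in $K$ have
$r<G$.}
Let $h$ maximize $r$ among the heads in $K$, and let $\{g,y\}$ be a large pair
with $r(g)=G$, so that $y\in K$. Put $s=a+G-\sigma$. If $s\le0$, every large pair
is worth at most $1$, contradicting Lemma~\ref{lem:plain}. Otherwise use
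Lemma~\ref{lem:weights}(i) with $q=\sigma-G>1/3$. Here $W-q=\sigma-a>q$, and
\[
W=\tfrac23+(\tau-a)+(\tau-G).
\]
Condition (W1) follows from~\eqref{eq:F} and (B). In a large pair, the head in
$K$ weighs at most $q$ and the other at most $W-q$. In any other approved front
pair, one item weighs less than $1/3$ and the other at most
$\max\{W-q,\tau-s\}=W-1/3$. This gives (W2). For (W3), the bound
in~\eqref{eq:easy} is at most $W$. The situation in~\eqref{eq:hard} cannot arise,
since $\{g,z\}$ would be accepted, contrary to (C).

\step{Case 2: Otherwise.}
Let $h$ maximize $r$ among the heads that are not good. If there is a class $K$
as in the lemma, then $a=G$. If there is none, $i$ has at most one good head and
at least two large pairs. So either $a=G$, or there is a single
\emph{exceptional} head $g^*$ with $r(g^*)>a$, which is the only good head, and
there are at least two large pairs.

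Call an item $g$ outside column $c$ \emph{relevant} if it is a head, or if it is
in an approved front pair $\{g,y\}$ with $y$ outside $c$ and $v(y)\ge2/3-a$.
Either way, its partner $y$ has $v(h)+v(y)\ge2/3$. Let $a'$ be the largest value
of $r$ on a relevant item. We claim:
\begin{enumerate}[label=(\Alph*),start=4]
\item $r(F_c)<\tau-a'$.
\item If $g^*$ exists, then $g^*+F$ is not accepted.
\item In the situation of~\eqref{eq:hard}, $\min\{v(z),v(x)\}<2/3-a'$.
\end{enumerate}
Let $g$ be a relevant item with $r(g)=a'$, and let $y$ be its partner.

In the weak case, no head is strong. Nor is $g$, since its pair would then be
useful. This gives (E) and, by (A), also (D). If (F) fails, then $z$ completes
$g$. As $g$ is not strong, $x$ must be in the class of $g$. If $y$ were
compatible with $h$, then $h$ would be good. So $y$ is in column $c$, and
$\{g,y\}$ is a large pair. This contradicts (C).

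In the strong case, $h$ has no completion, so (F) is vacuous. If $g$ is not high,
then $g+F$ is worth at most a vacant row, and if both $g$ and $y$ are high, then
(P6) applies. In both situations, (A) gives (D). Otherwise $y$ is not high. It
must then lie in column $c$, or an upper item in its column would complete $h$.
So $\{g,y\}$ is a large pair, and (B) gives (D). Likewise, (E) can fail only if
the partner of $g^*$ is not high. Then there is a large upper item. It completes
a head of a second large pair, although $g^*$ is the only good head. This proves
the claims.

Put $p=\sigma-a>1/3$ and
\[
b=\min\Bigl\{\frac\sigma2,\ \max_{\{g,y\}\text{ large}}\min\{r(g),r(y)\}\Bigr\}.
\]
If $b\le p$, every large pair without $g^*$ has $r\le\sigma$, and so is worth at
most $1$. The pair of $g^*$, if there is one, satisfies~\eqref{eq:PF} by (E).
This contradicts Lemma~\ref{lem:plain}.

So $b>p$. Use Lemma~\ref{lem:weights}(ii) with
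\[
e=b-p,\qquad W=\sigma-2e\ge2p,\qquad \delta=\max\{0,\,2e+p-a'\}.
\]
Every large pair has a head outside $c$, so $a'\ge b$ and $\delta\le e$. Note
that $a-2e=W-p$ and $\tau-2e=W-1/3$. We also have
\begin{equation}\label{eq:heavy}
w(g)\le\max\{W-p,\ r(g)-2e\}\qquad\text{if $g$ is in column $c$ or relevant.}
\end{equation}
This is immediate unless $g$ is relevant and $\delta>0$, and then
$r(g)-(2e-\delta)\le p\le W-p$.

\emph{Condition (W1).} By~\eqref{eq:F}, the items of $F$ outside $c$ together
weigh less than $p-1/3$. By (D),
\[
w(F_c)\le\max\{W-2p,\ \tau-a'-\delta\}\le W-\tfrac13-p .
\]
This gives (W1). Since $W\ge2p$, it also shows that every single item of $F$
weighs at most $W-1/3-p$.

\emph{Condition (W2).} By~\eqref{eq:heavy}, every head other than $g^*$ weighs at
most $W-p$. In any large pair, the head with the smaller $r$ weighs at most $p$:
either it has $r\le b=p+e$, or $b=\sigma/2$ and $W-p=p$. So (W2) holds for the
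large pairs without $g^*$.

Now let $\{g,y\}$ be an approved front pair with $v(y)<1/3$. If $g$ is in column
$c$ or relevant, then $w(g)\le W-1/3$ by~\eqref{eq:heavy}. If $y$ is in column
$c$, then $w(g)\le W-1/3+\delta$ and $w(y)\le\max\{W-2p,1/3-\delta\}=1/3-\delta$,
because $W+\delta\le1$ and $2p>2/3$. In the remaining case, $v(y)<2/3-a$, and
\[
r(g)+r(y)<\tau+\tfrac23-a\le2p\le W .
\]

\emph{Condition (W3).} The last display also handles~\eqref{eq:easy}. In the
situation of~\eqref{eq:hard}, we have $w(E_c)\le\max\{W-2p,\,r(E_c)-\delta\}$.
With (F), this gives
\[
w(E)\le\max\{\tau+W-2p,\ \tau+\tfrac23-a'-\delta\}
\le\max\{\tau+W-2p,\ W+\tfrac13-p\}\le W .
\]

\emph{The exceptional pair.} If $g^*$ exists, then $w(g^*)\le r(g^*)-2e$
by~\eqref{eq:heavy}. By (A), (E) and the bound on single items of $F$,
\[
w(g^*)+w(F)<(\tau-2e)+(W-\tfrac13-p)=2W-\tfrac23-p .
\]
The partner of $g^*$ weighs at most $p$, and a vacant row weighs less than $2/3$.
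The total is less than $2W$, as required. \qed
\end{proof}

\subsection{Proof for Lemma~\ref{lem:walk}}

\begin{proof}
By assumption, every agent of $R$ has a large pair and at least two good heads.
Moreover, for each class $K$, she has a good head in $K$ or a large pair with no
active item in $K$. In this proof, the items of a pair are its two active items.

In the strong case, choose $i\in R$ with a strong item $g_0$ in a pair $P$ that
is useful to her. In the weak case, choose any $i\in R$ and a good head $g_0$ of
hers, in a pair $P$. By (P2), we can assign the pool to $R\setminus\{i\}$ so that
each pair is useful to its holder. Choose such an assignment with as many pairs
as possible large for their holders.

Agent $i$ takes $g_0$. We will follow a sequence of distinct pairs starting at
$P$. Each holder keeps the item left in her pair and takes an item from the next
pair, so that the two are compatible and she accepts them. The last holder is
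left with a single item.

\step{Reaching a closed set of pairs.}
We first find a set $S$ of pairs, each large for its holder, that contains all
large pairs of these holders. In the weak case there are no auxiliary pairs, and
we let $S$ be the pool and $P_0=P$.

In the strong case, form a directed graph on the pool. If a pair is large for its
holder, it has arcs to all her other large pairs. If it is an auxiliary pair
$\{g,y\}$, with $g$ strong, it has one arc, to a large pair with a compatible
head that she accepts together with $y$. No cycle contains a pair of the second
kind, since moving each holder to the next pair would improve the assignment. Let
$S$ be a strongly connected component that is reachable from $P$ and has no
outgoing arcs. It has the required properties.

Follow a shortest path from $P$ to $S$, ending at $P_0$. The holder of a large
pair can always take an item from the next pair, since its two items are in
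different classes. The holder of an auxiliary pair can do so if she is left with
$y$. If she is left with her strong item $g$, then Lemma~\ref{lem:regroup}(a)
applies at once. So we may assume that we reach $P_0$.

\step{Walking to a good head.}
Let $K$ be the class of the item left in $P_0$. Call a pair \emph{$K$-free} if it
has no item in $K$, and a \emph{$K$-pair} otherwise. A holder of a pair in $S$ is
\emph{open} if she has a good head whose partner is outside $K$. One pair with
such a head is then her only \emph{favorite}. If she is not open, none of her
good heads is in $K$, and they lie in distinct $K$-pairs. She then has three
favorites: two $K$-pairs with good heads, and a $K$-free large pair.

Reassign $S$ among its holders, using large pairs only, so that as many as
possible hold a favorite. Starting at $P_0$, move according to the holder of the
current pair:
\begin{enumerate}
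\item If she is open, stop if the pair is her favorite, and otherwise go to her
  favorite.
\item If she is not open and holds her $K$-free favorite, go to one of her other
  two favorites, but not to the pair just visited.
\item If she is not open and holds one of her other two favorites, stop if the
  walk has already visited a $K$-free pair.
\item In all other cases, go to her $K$-free favorite.
\end{enumerate}

The walk never returns to a pair. If it closed a cycle, moving each holder on the
cycle to the next pair would give them all favorites, so they all hold favorites
already. None of them is open, by rule 1, so $K$-pairs and $K$-free pairs
alternate on the cycle. By rule 3, only the first pair of the cycle can be a
$K$-pair. The cycle thus has length two and starts at a $K$-pair, which rule 2
excludes.

So the walk $P_0,\dots,P_m$, with holders $j_0,\dots,j_m$, stops at a pair
containing a good head $h$ of $j_m$. Either $h\in K$, or the walk includes a
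$K$-free pair. We need the following observation.
\begin{quote}
$(*)$ If $P_0,\dots,P_d$ are all $K$-pairs, then $j_d$ can be left with the item
of $P_d$ in $K$. Otherwise she can be left with either item of $P_d$.
\end{quote}
This follows by induction on $d$. A holder left with an item in $K$ can take the
item outside $K$ from a $K$-pair, and either item from a $K$-free pair. A holder
who can be left with either of her items can take any prescribed item from the
next pair, since one of her two items is compatible with it.

Thus $j_m$ can be left with $h$. In the strong case, $h$ has a completion and
$g_0$ is strong, so Lemma~\ref{lem:regroup}(a) applies.

\step{Finishing in the weak case.}
Let $x_0$ be an upper completion of $g_0$ for $i$. Let $x$ and $B=\{g,y\}$ be as
in Definition~\ref{def:good} for the head $h$ of $j_m$, and let $z$ be an upper
completion of $g$ for $j_m$. If $x$ and $x_0$ are in different classes,
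Lemma~\ref{lem:regroup}(a) applies. So assume that $g$, $x$ and $x_0$ share a
class. By (P4), an item with an upper completion is better than every upper item
of its own class. In particular, $g$ is better than $x_0$.

If $B$ is not on the walk, give $\{g_0,x_0\}$ to $i$ and $\{h,y\}$ to $j_m$. Then
Lemma~\ref{lem:regroup}(b) applies to the walk together with $B$, with $x_0$
replacing $g$.

Otherwise $B=P_d$, where $d<m$ because $h$ is neither $g$ nor $y$. If $j_d$ can
be left with $g$, end the walk there. Then Lemma~\ref{lem:regroup}(b) applies to
$P_0,\dots,P_d$, again with $x_0$ replacing $g$.

By $(*)$, the only remaining possibility is that $P_0,\dots,P_d$ are $K$-pairs
and $y\in K$. Here $d\ge1$, since otherwise $g=g_0$, which is not in the class of
$x_0$. Only an open holder moves from one $K$-pair to another. So $j_{d-1}$ is
open, $B$ is her favorite, and $y$ is a good head of hers.

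We now leave the pairs intact and shift them instead. Give $P_0$ to $i$, and give
$P_{t+1}$ to $j_t$ for all $t<m$ other than $d-1$. This frees the pair $B$ and
the agents $j_{d-1}$ and $j_m$. Let $x'$ and $B'=\{g',y'\}$ be as in
Definition~\ref{def:good} for the head $y$ of $j_{d-1}$.

If $x'$ and $z$ are in different classes, Lemma~\ref{lem:regroup}(a) applies to
$B$ alone, with $\{y,x'\}$ for $j_{d-1}$ and $\{g,z\}$ for $j_m$. Otherwise $g'$
is in the class of $z$, and is better than $z$. This class contains neither $g$
nor $y$, so $B'\ne B$. Then Lemma~\ref{lem:regroup}(b) applies to $B$ and $B'$,
with $z$ replacing $g'$, giving $\{y,y'\}$ to $j_{d-1}$ and $\{g,z\}$ to $j_m$.

The two assignments used in this proof are maximum-weight bipartite matchings,
and the remaining steps are graph searches and comparisons of values. The
construction therefore takes polynomial time. \qed
\end{proof}

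\end{document}
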